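\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\TT}{{\mathrm{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\edp}{\varepsilon_{\mathrm{dp}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title{Coded Federated Learning Beyond Least Squares:\\ The Privacy-Accuracy Tradeoff of Noisy Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
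\maketitle

\begin{abstract}
Coded federated learning (CFL) lets a server stand in for straggling clients by means of a one-time upload of noisy linear combinations of their samples. Its guarantees concern least squares, and its extension to other learning tasks has been left open. This paper determines the privacy cost of such an extension, over all distributions of the mixing matrix and all sizes of the coded dataset. For a client with $m$ high-dimensional samples, the least mutual information differential privacy (MI-DP) budget that lets the server evaluate a hinge or absolute loss within $\alpha$ is $\min\{\tilde\Theta(1/(m\alpha^2)),\,e^{\Theta(1/\alpha)}/m^2\}$. For least squares, $O(1/(m\alpha)^2)$ suffices. Thus, until $m$ is exponential in $1/\alpha$, mixing gains at most a polylogarithmic factor over sending a few noisy individual samples, and standard differential privacy is unattainable. More generally, analytic losses keep the $1/m^2$ decay through a generalized make-up term, while a single interior non-analytic point reduces it to $1/m$. Nonlinear codes keep the $1/m^2$ decay for every Lipschitz loss, so the obstacle is linear coding itself.
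\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{fedavg} trains a model on data that stay with the clients. Slow devices and unreliable links delay this process, and discarding the affected clients biases the model when the data are heterogeneous. A server therefore benefits from holding a private substitute for each client's data.

\emph{Coded federated learning} (CFL) \cite{cfl,codedfedl} builds this substitute from random linear combinations of the samples. Gaussian noise was added in \cite{dpcfl}. The stochastic CFL (SCFL) framework of Sun \emph{et al.} \cite{scfl} cancels the resulting bias with a make-up term and measures the leakage by mutual information differential privacy (MI-DP) \cite{cuff}. Later works refine the training and the aggregation \cite{scflj,acfl}. However, these schemes all rely on the fact that a quadratic loss depends only on second moments. The extension to other learning tasks is the question raised at the end of \cite{scfl}.

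A Gaussian mixing matrix retains only second moments, but other matrices retain more. Without privacy, for example, Cauchy mixing preserves the absolute loss \cite{indyk}. The privacy of Gaussian mixing is studied in \cite{blocki,show,lev1,lev2}, and that of random averaging in \cite{dpmix,neuromix}. These analyses treat particular codes, and the available converse results do not settle the question either. The attack of \cite{carlini} on general encodings has advantage of order $1/m$ for $m$ samples, which is compatible with an MI-DP budget of order $1/m^2$. The noise bounds of \cite{das} concern public sketching matrices. The closest result is the exponential lower bound of Dagan and Feldman \cite{dagan} for one-round local privacy. It requires each sample to be privatized separately, whereas a coded dataset can hide a sample among the others by secret mixing.

In this paper, we characterize the tradeoff over all linear codes with additive Gaussian noise. The mixing matrix may be secret, may have arbitrarily dependent entries, and may have any number of rows. For the hinge and absolute losses at accuracy $\alpha$, the optimal MI-DP budget in high dimension is
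\begin{equation}
\epsilon^\star=\min\Big\{\tilde\Theta\Big(\frac{1}{m\alpha^2}\Big),\ \frac{e^{\Theta(1/\alpha)}}{m^2}\Big\},
\label{eq:intro}
\end{equation}
where $\tilde\Theta$ hides a factor of at most $\ln^2(1/\alpha)$. The lower bound also holds when the server only has to train a hinge-loss classifier. It extends to arbitrary additive noise when the server evaluates the loss from the coded predictions. For general losses, we show that analyticity decides between the decay rates $1/m^2$ and $1/m$.

The converse rests on one observation. A linear code for high-dimensional data also encodes all projections of those data, with the same mixing matrix. If it resolved fine detail in one projection, it would do so in exponentially many, and these would together expose a sample. This is in the spirit of the limits on stateless mechanisms in \cite{dnv}. We use the moment-matched sign distributions of \cite{dagan}. The factor $1/\alpha^2$ comes from an entropy version of the level-two inequality \cite{talagrand}, and parallels the cost of estimating a correlation \cite{hadar}. The matching codes use imaginary-noise debiasing \cite{stefanski}, whose equivalent inverse Weierstrass form is applied to local privacy in \cite{weier}, and multilevel Monte Carlo \cite{giles}.

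\section{System Model}

\subsection{Federated Learning for Linear Models}

Consider a client whose dataset $\X\in\mathbb{R}^{m\times d}$ has rows $\bx_1,\dots,\bx_m$ in the Euclidean unit ball. Labels are absorbed into the rows, either as signs or as an extra coordinate. The client's objective is
\[
f_\X(\bw)=\frac1m\sum_{j=1}^m\ell(\bw^\TT\bx_j),\qquad \|\bw\|\le1,
\]
where $\ell$ is $1$-Lipschitz on $[-1,1]$. We subtract a constant so that $\ell(0)=0$, and extend $\ell$ to a $1$-Lipschitz function on $\mathbb{R}$, preserving convexity if present. A \emph{corner loss} is $|t-\gamma|$ or $(\gamma-t)_+$ with $|\gamma|\le1/2$, up to this constant.

While the client straggles, the server has only its coded upload. Let $0<\alpha\le1/2$.

\begin{definition}
A scheme is \emph{$\alpha$-accurate} if the server's estimate satisfies $\E|\hat f(\bw)-f_\X(\bw)|\le\alpha$ for every $\X$ and $\bw$. It \emph{trains to accuracy $\alpha$} if the server outputs $\hat\bw$ in the unit ball with $\E f_\X(\hat\bw)-\min_\bw f_\X(\bw)\le\alpha$ for every $\X$.
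\end{definition}

A server that can estimate every missing gradient within $\alpha$ in expected norm is $\alpha$-accurate, by integration from $\mathbf 0$ to $\bw$.

\subsection{Coding and Privacy Models}

A \emph{linear code} draws $(\G,\N,S)$ independently of $\X$ and sends
\begin{equation}
Z=(S,\tilde\X),\qquad \tilde\X=\G\X+\N .
\label{eq:code}
\end{equation}
Here $\G\in\mathbb{R}^{c\times m}$, the size $c$ is unrestricted, and $S$ is any side information, such as a public seed or the product of $\G$ with fixed labels. The code has \emph{white noise} if the entries of $\N$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $(\G,S)$.

\begin{definition}
A scheme based on \eqref{eq:code} is \emph{admissible} if one of the following holds:
\begin{itemize}
\item the code has white noise, and the server is arbitrary;
\item the law of $(\G,\N,S)$ is arbitrary, and $\hat f(\bw)$ is a possibly randomized function of $(\bw,S,\tilde\X\bw)$.
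\end{itemize}
\end{definition}

The encoder of \cite{scfl} has white noise. So does the composite dataset of all its clients, regarded as a code for their stacked data.

A code is \emph{$\epsilon$-MI-DP} \cite{cuff} if $I(\bx_k;Z\mid\X_{-k})\le\epsilon$ nats for every $k$ and every distribution of $\X$. It is \emph{$(\edp,\delta)$-DP} if $\Pr_\X(Z\in A)\le e^{\edp}\Pr_{\X'}(Z\in A)+\delta$ for every event $A$ whenever $\X$ and $\X'$ differ in one row. As in \cite{scfl}, these constraints concern the coded upload. We write $\epsilon^\star=\epsilon^\star(\ell,\alpha,m,d)$ for the infimum of the MI-DP budgets of admissible $\alpha$-accurate schemes.

\section{Coded Learning with a General Make-Up Term}

This section describes the schemes that attain the two terms in \eqref{eq:intro}.

\subsection{Coded Data Preparation}

The \emph{sampling code} with noise levels $\sigma_1,\dots,\sigma_c$ sends
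\begin{equation}
\bz_r=\bx_{j_r}+\sigma_r\bn_r,\qquad r=1,\dots,c,
\label{eq:sampling}
\end{equation}
where the secret indices $j_r$ are uniform, $\bn_r\sim\mathcal N(\mathbf 0,\mathbf I_d)$, and all draws are independent. After row $r$ is divided by $\sigma_r$, this is a linear code with white noise.

\subsection{Loss and Gradient Computation}

\subsubsection{Polynomial scheme}
Let $p$ be a polynomial of degree at most $K\ge1$ that approximates $\ell$, and set all $\sigma_r=\sigma=K^{-1/2}$. With $\bm\xi\sim\mathcal N(\mathbf 0,\mathbf I_d)$, define the coded loss
\begin{align}
\hat p(\bw;\bz)&=\E_{\bm\xi}\,p\big(\bw^\TT(\bz+\mathrm i\sigma\bm\xi)\big)\nonumber\\
&=\sum_{k\ge0}\frac{(-\sigma^2\|\bw\|^2/2)^k}{k!}\,p^{(2k)}(\bw^\TT\bz).
\label{eq:makeup}
\end{align}
The terms with $k\ge1$ form the make-up term. For $p(t)=t^2/2$, its gradient is $-\sigma^2\bw$, which is the correction used in \cite{scfl}. The server estimates $f_\X(\bw)$ by averaging \eqref{eq:makeup} over the coded samples. To train, it runs projected stochastic gradient descent (SGD) from $\mathbf 0$ with gradient $\nabla_\bw\hat p(\bw;\bz_r)$ in step $r$, and outputs the average iterate.

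\subsubsection{Multilevel scheme}
For $l=0,\dots,L$, the client sends $c_l$ rows with noise level $2^{-l}$. Let $\ell_s(t)=\E\,\ell(t+s\xi)$ with $\xi\sim\mathcal N(0,1)$, and let $s_l=2^{-l}\|\bw\|$. Define
\[
h_0=\ell,\qquad h_l=\ell-\ell_{\sqrt3 s_l}\quad(l\ge1).
\]
The server averages $h_l(\bw^\TT\bz_r)$ within each level $l$ and adds the $L+1$ averages.

\section{Theoretical Analysis}

Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change between occurrences. For a closed interval $J\subseteq[-1,1]$ and $K\ge1$, let $E_K(h;J)$ be the best uniform error in approximating a continuous $h$ on $J$ by polynomials of degree at most $K$. We use the following classical facts \cite{devore,leviatan,wuyang}.
\begin{itemize}
\item[(F1)] $E_K(h;J)\le C\operatorname{Lip}(h)/K$, and a convex polynomial achieves this bound if $h$ is convex. Also, $E_K(h;J)\le C\sup_J|h''|/K^2$ for $h\in C^2(J)$.
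\item[(F2)] $E_K(h;J)$ decays geometrically if and only if $h|_J$ extends analytically to a neighborhood of $J$. If $q>0$ is not an even integer, $E_K(|t|^q;[-1,1])=\Theta(K^{-q})$.
\item[(F3)] If $\deg p\le K$ and $|p|\le1$ on $[-1,1]$, then $|p'|\le K^2$ there, and $|p(\omega)|\le(1+2|\omega|)^K$ for all $\omega\in\mathbb C$.
\item[(F4)] There are probability measures $\mu_0,\mu_1$ on $J$ with equal moments up to degree $K$ such that $\int h\,\mathrm d\mu_1-\int h\,\mathrm d\mu_0=2E_K(h;J)$.
\end{itemize}

\subsection{Achievability Analysis}

We first bound the variance and the leakage of the sampling code.

\begin{lemma}\label{lem:var}
Let $|p|\le2$ on $[-1,1]$, $\|\bx\|,\|\bw\|\le1$, and $\bz=\bx+\sigma\bn$ with $\sigma=K^{-1/2}$. Then $\hat p(\bw;\bz)$ and its gradient are unbiased for $p(\bw^\TT\bx)$ and its gradient. Moreover,
\[
\E\,\hat p^{\,2}\le4\cdot49^K,\qquad \E\|\nabla_\bw\hat p\|^2\le36\,dK^4\,49^K .
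\]
\end{lemma}
\begin{proof}
Put $\bx'=\bx+\sigma(\bn+\mathrm i\bm\xi)$. The law of $\bn+\mathrm i\bm\xi$ is invariant under multiplication by $e^{\mathrm i\theta}$, so each nonconstant monomial in it has mean zero. Hence every polynomial in $\bx'$ has mean equal to its value at $\bx$, which gives unbiasedness.

Next, $\E|\bw^\TT(\bn+\mathrm i\bm\xi)|^{4K}\le2^{2K}(2K)!\le(4K)^{2K}$. Thus $1+2|\bw^\TT\bx'|$ has $L^{4K}$ norm at most $7$. Also, $\|\bx'\|$ has $L^4$ norm at most $1+\sqrt{2d+1}\le3\sqrt d$. Apply (F3) to $p(\bw^\TT\bx')$ and $\bx'p'(\bw^\TT\bx')$, and then use the Jensen and Cauchy--Schwarz inequalities.
\end{proof}

\begin{lemma}\label{lem:priv}
The code \eqref{eq:sampling} is $\epsilon$-MI-DP with
\begin{equation}
\epsilon=\sum_{r=1}^c\min\Big\{\frac1{2m\sigma_r^2},\ \frac{2e^{4/\sigma_r^2}}{m^2}\Big\}.
\label{eq:leak}
\end{equation}
If all $\sigma_r=K^{-1/2}$ and $c\le m$, it is also $(ce^{\beta}/m,\delta)$-DP, where $\beta=2K+\sqrt{8K\ln(1/\delta)}$.
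\end{lemma}
\begin{proof}
Let $\varphi_\bx$ be the density of $\mathcal N(\bx,\sigma_r^2\mathbf I)$. Row $r$ has density $P_\X=\frac1m\sum_j\varphi_{\bx_j}$. Let $\X'$ be $\X$ with row $k$ set to zero. Since $\X'$ depends only on $\X_{-k}$ and the rows are independent given the data, it suffices to bound $D(P_\X\|P_{\X'})$ for each row.

Joint convexity of the divergence gives the first bound in \eqref{eq:leak}. For the second, $D\le\chi^2$ and the convexity of $1/t$ give
\[
D(P_\X\|P_{\X'})\le\frac1{m^2}\max_{\|\by\|\le1}\int\frac{\varphi_{\bx_k}^2+\varphi_{\mathbf 0}^2}{\varphi_\by},
\]
and $\int\varphi_\bx^2/\varphi_\by=e^{\|\bx-\by\|^2/\sigma_r^2}$.

For the last claim, the Gaussian tail bound gives $\varphi_\bx(A)\le e^\beta\varphi_\by(A)+\delta$ for all $\bx,\by$ in the ball. Average this over the rows $\by$ of any neighbor $\X'$. Then
\[
P_\X(A)\le P_{\X'}(A)+\frac{\varphi_{\bx_k}(A)}m\le\Big(1+\frac{e^\beta}m\Big)P_{\X'}(A)+\frac\delta m .
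\]
Both DP parameters add over the $c$ rows \cite{dworkroth}.
\end{proof}

\begin{theorem}\label{thm:ach}
Sampling codes achieve the following MI-DP budgets for all $m$ and $d$.
\begin{itemize}
\item[(a)] If $E_K(\ell;[-1,1])\le\alpha/2$, there is an $\alpha$-accurate scheme with
\[
\epsilon\le\min\Big\{\frac{C\ln^2(1/\alpha)}{m\alpha^2},\ \frac{e^{CK}}{m^2\alpha^2}\Big\}.
\]
\item[(b)] If $\ell$ is convex and within $\alpha/4$ of a convex polynomial of degree at most $K$ on $[-1,1]$, there is a scheme that trains to accuracy $\alpha$ with
\[
\epsilon\le\min\Big\{\frac{C(d+\alpha^{-2})}{m\alpha^2},\ \frac{d\,e^{CK}}{m^2\alpha^2}\Big\}.
\]
\end{itemize}
By (F1), $K=O(1/\alpha)$ always suffices.
\end{theorem}
\begin{proof}
(a) Use the polynomial scheme with $c=\lceil16\cdot49^K/\alpha^2\rceil$. By Lemma~\ref{lem:var}, its bias and standard deviation are each at most $\alpha/2$. The second term of \eqref{eq:leak} gives the second bound.

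For the first bound, use the multilevel scheme with $L=\lceil\log_2(2/\alpha)\rceil$ and $c_l=\lceil12(L+1)4^{-l}/\alpha^2\rceil$. Given the sampled row $\bx$, a term at level $l\ge1$ has mean $(\ell_{s_l}-\ell_{s_{l-1}})(\bw^\TT\bx)$. The means therefore telescope to the empirical average of $\ell_{s_L}$, and the bias is at most $2^{-L}\le\alpha/2$. A term at any level $l$ has second moment at most $3\cdot4^{-l}$, so the total variance is at most $\alpha^2/4$. By \eqref{eq:leak}, $\epsilon\le\sum_lc_l4^l/(2m)\le CL^2/(m\alpha^2)$.

(b) For a convex objective and unbiased stochastic subgradients with second moment at most $\Gamma^2$, projected SGD with step $1/(\Gamma\sqrt c)$ has expected error at most $\Gamma/\sqrt c$ on the unit ball \cite{bubeck}. Each coded sample is used once, so it is independent of the current iterate. Take $c=\lceil4\Gamma^2/\alpha^2\rceil$.

The polynomial scheme has $\Gamma^2=36dK^449^K$, and \eqref{eq:leak} gives the second bound. For the first, take $\sigma=\alpha/4$ and run SGD directly on $\ell(\bw^\TT\bz_r)$. Its mean is convex and within $\alpha/4$ of $f_\X$, and $\Gamma^2=1+\sigma^2d$. In both cases the approximation adds at most $\alpha/2$ to the error.
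\end{proof}

\subsection{Converse Analysis}

The first lemma shows that the response of any test to a correlation parameter is almost a polynomial when little information is released. Let $J_0=[-1/2,1/2]$. According to the privacy notion in force, define
\[
\Delta_K=\begin{cases}
C\big(\epsilon/K^2+e^{-K/4}\sqrt\epsilon\big)&\text{for $\epsilon$-MI-DP},\\
(e^{\edp}-1)2^{-K}+2\delta&\text{for $(\edp,\delta)$-DP}.
\end{cases}
\]

\begin{lemma}\label{lem:cube}
Let $\by$ be uniform on $\{\pm1\}^n$, and let $Z$ be the output of a channel with input $\by$. Suppose that $I(\by;Z)\le\epsilon$, or that the output laws of any two inputs satisfy the $(\edp,\delta)$-DP inequality. Put $u_i=\zeta_iy_i$, where the $\zeta_i$ are i.i.d.\ signs with mean $s$, independent of $(\by,Z)$. For every $F$ with $|F|\le1$, the function $\phi(s)=\E F(\bu,Z)$ satisfies $E_K(\phi;J_0)\le\Delta_K$.
\end{lemma}
\begin{proof}
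See Appendix~\ref{app:cube}.
\end{proof}

We now embed this channel in an arbitrary linear code. Fix $t_0\in(-1,1)$ and $d\ge2$, and set
\[
b=\frac{1-|t_0|}2,\qquad a=1-b,\qquad n=d-1 .
\]
For $\bu\in\{\pm1\}^n$, define the unit vector $\bw_\bu=\big(a,\sqrt{(1-a^2)/n}\;\bu\big)$. For $\bv\in[-a,a]^m$, define the \emph{probe}
\[
\Pi(\bv)=(\bu,\ S,\ \G\bv+\N\bw_\bu),
\]
where $\bu$ is uniform and independent of everything else.

Given a law $\mu$ on $J_0$, draw $s\sim\mu$ and then $n$ independent signs $\zeta_i$ with mean $s$. Let $\tilde\mu$ be the law of $t_0+\frac bn\sum_i\zeta_i$. This variable lies in $[-a,a]$, and its expected distance from $t_0+bs$ is at most $b/\sqrt n$.

\begin{lemma}\label{lem:tv}
Consider any private code of the form \eqref{eq:code}. Let $\mu_0,\mu_1$ be laws on $J_0$ with equal moments up to degree $K$. Let $\bv^{(i)}$ have independent entries with law $\tilde\mu_i$, except that some entries may be fixed to the same values in $[-a,a]$ for $i=0,1$. Then
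\[
\operatorname{TV}\big(\Pi(\bv^{(0)}),\Pi(\bv^{(1)})\big)\le2m\Delta_K .
\]
\end{lemma}
\begin{proof}
Change the law of one entry at a time. It suffices to bound the effect of changing entry $k$ by $2\Delta_K$, with all other entries $v_j$ fixed. For $\by\in\{\pm1\}^n$, form the dataset $\X(\by)$ with rows
\[
\bx_j=\Big(\frac{v_j}a,\mathbf 0\Big)\ \ (j\ne k),\qquad
\bx_k=\Big(\frac{t_0}a,\frac{b\,\by}{\sqrt{n(1-a^2)}}\Big).
\]
Since $|t_0|=1-2b\le a^2$, we have $\|\bx_k\|^2\le a^2+b/(1+a)\le1$. All rows thus lie in the unit ball. Only row $k$ depends on $\by$, so the channel from $\by$ to the upload $Z$ for $\X(\by)$ satisfies the hypothesis of Lemma~\ref{lem:cube}.

Take $u_i=\zeta_iy_i$ as in that lemma. Then $\bu$ is uniform and independent of $\bm\zeta$ and $(\G,\N,S)$. The vector $\X(\by)\bw_\bu$ has entries $v_j$ for $j\ne k$, and its $k$-th entry is $t_0+\frac bn\sum_i\zeta_i$. By linearity, $(\bu,S,\tilde\X\bw_\bu)$ is exactly the probe of this vector. It is also a function of $(\bu,Z)$.

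Hence the probability of any event of the probe, given $s$, is a function $\phi(s)$ as in Lemma~\ref{lem:cube}. Moment matching yields
\[
\Big|\int\phi\,\mathrm d\mu_0-\int\phi\,\mathrm d\mu_1\Big|\le2E_K(\phi;J_0)\le2\Delta_K .\qedhere
\]
\end{proof}

The remaining results use the following regime.

\begin{assumption}\label{ass}
$m\ge\alpha^{-2}$ and $d\ge1+\alpha^{-2}$.
\end{assumption}

\begin{theorem}\label{thm:conv}
Under Assumption~\ref{ass}, suppose that $E_K(\ell;t_0+bJ_0)\ge6\alpha$ for some $t_0\in(-1,1)$. Every admissible $\alpha$-accurate scheme that is $\epsilon$-MI-DP satisfies
\begin{equation}
\epsilon\ge c_0\min\Big\{\frac{K^2}m,\ \frac{e^{K/2}}{m^2}\Big\}.
\label{eq:lbmi}
\end{equation}
Every such scheme that is $(\edp,\delta)$-DP satisfies
\begin{equation}
(e^{\edp}-1)2^{-K}+2\delta\ge\frac1{6m}.
\label{eq:lbdp}
\end{equation}
\end{theorem}
\begin{proof}
Run the scheme on the rank-one dataset $\X=\bv\bw_\bu^\TT$ and query $\bw_\bu$. We claim that the estimate can be simulated from $\Pi(\bv)$. For the second admissible class this is immediate, since $\tilde\X\bw_\bu=\G\bv+\N\bw_\bu$. For white noise, write
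\begin{equation}
\tilde\X=(\G\bv+\N\bw_\bu)\bw_\bu^\TT+\N(\mathbf I-\bw_\bu\bw_\bu^\TT).
\label{eq:sim}
\end{equation}
Given $\bu$, the last term is independent of $(\bv,\G,S,\N\bw_\bu)$ and can be drawn afresh. Thus the whole upload can be simulated.

By (F4), choose moment-matched $\mu_0,\mu_1$ on $J_0$ such that the numbers $\theta_i=\int\ell(t_0+bs)\,\mathrm d\mu_i(s)$ differ by at least $12\alpha$. Let the entries of $\bv$ be i.i.d.\ with law $\tilde\mu_i$. Since $f_\X(\bw_\bu)=\frac1m\sum_j\ell(v_j)$ and $b\le1/2$,
\[
\E|\hat f(\bw_\bu)-\theta_i|\le\alpha+\frac b{\sqrt m}+\frac b{\sqrt n}\le2\alpha .
\]
By Markov's inequality, choosing the nearer $\theta_i$ errs with probability at most $1/3$ under each hypothesis. The two probes are therefore at total variation distance at least $1/3$. Lemma~\ref{lem:tv} gives $\Delta_K\ge1/(6m)$, and both claims follow.
\end{proof}

The same obstruction applies when the server only needs a trained model.

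\begin{theorem}\label{thm:train}
Let $\ell$ be the hinge loss with $\gamma=1/4$, let $\alpha$ be sufficiently small, and let Assumption~\ref{ass} hold. For every white-noise scheme that trains to accuracy $\alpha$, the conclusions of Theorem~\ref{thm:conv} hold with $K=\lfloor c_0/\alpha\rfloor$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:train}.
\end{proof}

\subsection{Privacy-Accuracy Tradeoff}

Combining the two directions gives the main result.

\begin{theorem}\label{thm:main}
Let $\ell$ be a corner loss, let $\alpha$ be sufficiently small, and let Assumption~\ref{ass} hold. Then
\begin{align*}
\epsilon^\star&\ge\min\Big\{\frac{c_0}{m\alpha^2},\ \frac{e^{c_0/\alpha}}{m^2}\Big\},\\
\epsilon^\star&\le\min\Big\{\frac{C\ln^2(1/\alpha)}{m\alpha^2},\ \frac{e^{C/\alpha}}{m^2}\Big\}.
\end{align*}
An admissible $\alpha$-accurate $(1,m^{-2})$-DP scheme exists if $m\ge e^{C/\alpha}$, and none exists if $m\le e^{c_0/\alpha}$.
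\end{theorem}
\begin{proof}
Take $t_0=\gamma$, so that $b\ge1/4$. Up to an affine function, $\ell$ is $|t-\gamma|$ or half of it. By (F2), $E_K(\ell;t_0+bJ_0)\ge c_0/K$, so Theorem~\ref{thm:conv} applies with $K$ of order $1/\alpha$. This gives the lower bound on $\epsilon^\star$. For $(1,m^{-2})$-DP and $m\ge24$, \eqref{eq:lbdp} gives $m\ge2^K/21$.

The upper bound on $\epsilon^\star$ is Theorem~\ref{thm:ach}(a). Its polynomial scheme has $K=O(1/\alpha)$ and $\ln c=O(1/\alpha)$. With $\delta=m^{-2}$, Lemma~\ref{lem:priv} gives $\edp=\frac cm\exp(2K+4\sqrt{K\ln m})$, which is at most $1$ once $\ln m\ge C/\alpha$.
\end{proof}

\begin{theorem}\label{thm:dich}
Let $\ell$ be any $1$-Lipschitz loss.
\begin{itemize}
\item[(a)] If $\ell$ is analytic on $[-1,1]$, there is a constant $A$ such that $\epsilon^\star\le\alpha^{-A}/m^2$ for all $\alpha,m,d$.
\item[(b)] If $\ell$ is not analytic at some point of $(-1,1)$, there are no constants $A,\eta>0$ such that $\epsilon^\star\le(d/\alpha)^A/m^{1+\eta}$ for all $\alpha,m,d$.
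\end{itemize}
\end{theorem}
\begin{proof}
For (a), (F2) allows $K=O(\ln(1/\alpha))$ in Theorem~\ref{thm:ach}(a).

For (b), suppose that such constants exist, and fix $t_0\in(-1,1)$. Take $d=\lceil1+\alpha^{-2}\rceil$ and $m=\lceil\alpha^{-2-(3A+1)/\eta}\rceil$. Then $m\epsilon^\star\le2^A\alpha$, which tends to zero with $\alpha$. For small $\alpha$, this contradicts \eqref{eq:lbmi} whenever $K\ge2\ln m$. Hence $E_K(\ell;t_0+bJ_0)<6\alpha$ for all such $K$. Since $\ln m=O(\ln(1/\alpha))$, the approximation error decays geometrically. By (F2), $\ell$ is analytic at $t_0$, and $t_0$ was arbitrary.
\end{proof}

\begin{remark}
\textbf{(No gain from mixing)} The first term in \eqref{eq:leak} remains valid when the indices $j_r$ are disclosed. For $m\le e^{c_0/\alpha}$, Theorem~\ref{thm:main} therefore shows that secret mixing improves on sending noisy individual samples by at most a factor $O(\ln^2(1/\alpha))$.
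\end{remark}

\begin{remark}
\textbf{(MI-DP versus DP)} In that range, the MI-DP budget can be very small. Nevertheless, \eqref{eq:lbdp} shows that every accurate admissible scheme with $\delta\le1/(24m)$ has $\edp=\Omega(1/\alpha)$. For corner losses, the small average leakage necessarily comes with rare events that strongly expose a sample.
\end{remark}

\section{Examples and Comparisons}

In this section, we specialize the results to common losses and compare linear codes with a nonlinear baseline.

\subsection{Common Losses}

\subsubsection{Least squares}
For $\ell(t)=t^2/2$, Theorem~\ref{thm:ach}(a) with $K=2$ gives $\epsilon^\star\le C/(m\alpha)^2$.

\subsubsection{Logistic regression}
For models of norm at most $B$, the normalized loss is $B^{-1}\ln(1+e^{-Bt})$. It is analytic, so the $1/m^2$ decay is attainable. However, it lies within $(\ln2)/B$ of $(-t)_+$. For large $B$ and $\alpha\le1/B$, Theorem~\ref{thm:conv} thus applies with $K$ of order $B$. Under Assumption~\ref{ass}, it gives $\epsilon^\star\ge c_0\min\{B^2/m,\,e^{c_0B}/m^2\}$.

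\subsubsection{$\ell_q$ regression}
Let $\ell(t)=|t|^q/q$, where $q\ge1$ is not an even integer. By (F2), the proof of Theorem~\ref{thm:main} applies with $K=\Theta(\alpha^{-1/q})$. The sample threshold for $(1,m^{-2})$-DP is then $\exp(\Theta(\alpha^{-1/q}))$. In this model, the private random projections available for $q=2$ \cite{blocki} have no counterpart with polynomial sample size for such $q$.

\subsection{A Nonlinear Baseline}

The synthetic-data mechanism of \cite{blr} shows that the privacy constraint alone does not cause these lower bounds.

\begin{proposition}
For every $1$-Lipschitz loss, some nonlinear code is $\alpha$-accurate with $\epsilon\le Cd^2\ln^2(1/\alpha)/(\alpha^6m^2)$.
\end{proposition}
\begin{proof}
Consider all datasets $\mathbf Y$ of $k=\lceil(32/\alpha)^2\rceil$ points from an $\alpha/8$-net of the ball. There are $H\le(24/\alpha)^{dk}$ of them. By symmetrization and contraction, $k$ random rows of $\X$ approximate $f_\X$ uniformly with expected error at most $4/\sqrt k$. Hence some $\mathbf Y$ has $\sup_\bw|f_\X(\bw)-f_{\mathbf Y}(\bw)|\le\alpha/4$.

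This error has sensitivity $2/m$. The $(\edp,0)$-DP exponential mechanism selects a candidate with expected error at most $\alpha/4+4(1+\ln H)/(m\edp)$ \cite{dworkroth}. Thus $\edp=Cd\ln(1/\alpha)/(\alpha^3m)$ suffices. Finally, $(\edp,0)$-DP implies $\edp^2$-MI-DP \cite{cuff}.
\end{proof}

For $d$ polynomial in $1/\alpha$ and $m\ge e^{C/\alpha}$, the least budget of an admissible linear scheme for a corner loss exceeds this one by a factor $e^{\Omega(1/\alpha)}$. The nonlinear encoder above is not computationally efficient.

\section{Conclusions}

This paper determined when noisy linear coding extends beyond least squares. Analytic losses retain a budget that decays as $1/m^2$. For any loss with an interior non-analytic point, no mixing matrix improves on the exponent of $1/m$ at polynomial cost in $d/\alpha$. For the hinge and absolute losses, the tradeoff is tight up to a squared logarithm and the constant in an exponent. The exact dependence on $\alpha$ for smoother non-analytic losses remains open, as does the polynomial gap in $d$ and $\alpha$ for training. Non-white noise combined with an unrestricted server is also outside the converse.

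\appendices

\section{Proof of Lemma~\ref{lem:cube}}\label{app:cube}

Norms and expectations on $\{\pm1\}^n$ refer to the uniform measure. For $g\ge0$, let $\Ent g=\E[g\ln g]-\E g\ln\E g$. For functions $F,g$ on the cube with $|F|\le1$, define
\[
\Phi_{F,g}(s)=\E[F(\bu)g(\by)]=\sum_{T\subseteq[n]}s^{|T|}\hat F(T)\hat g(T),
\]
where hats denote Fourier coefficients. Dropping the terms with $|T|>K$ and using Parseval's identity gives
\begin{equation}
E_K(\Phi_{F,g};J_0)\le2^{-K}\|g\|_2 .
\label{eq:l2}
\end{equation}

\emph{Step 1: an entropy bound.} We show that, for $g\ge0$,
\begin{equation}
E_K(\Phi_{F,g};J_0)\le C(\Ent g+\E g)/K^2 .
\label{eq:ent}
\end{equation}
By (F1), it suffices to prove $|\Phi_{F,g}''(s)|\le C(\Ent g+\E g)$ on $J_0$.

Write $s=\rho\rho'$ with $|\rho|,|\rho'|\le2^{-1/2}$. Let $\bq$ be uniform on the cube. Given $\bq$, draw all coordinates of $\bu$ and $\by$ independently, with means $\rho q_i$ and $\rho'q_i$. Put
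\[
\xi_i=\frac{u_i-\rho q_i}{1-\rho^2},\qquad \eta_i=\frac{y_i-\rho'q_i}{1-\rho'^2}.
\]
Since $\E[\xi_i\mid\bq]=0$ and $\E[u_i\xi_i\mid\bq]=1$, for $i<j$ we have
\begin{align*}
A_{ij}(\bq)&\triangleq\E[F(\bu)\xi_i\xi_j\mid\bq]\\
&=\sum_{T\ni i,j}\hat F(T)\rho^{|T|-2}\prod_{l\in T\setminus\{i,j\}}q_l .
\end{align*}
The analogous formula holds for $\E[g(\by)\eta_i\eta_j\mid\bq]$. Multiply the two formulas, average over $\bq$, and sum over $i<j$. This gives
\[
\Phi_{F,g}''(s)=2\,\E[g(\by)Q],\qquad Q=\sum_{i<j}A_{ij}(\bq)\eta_i\eta_j .
\]

Given $\bq$, the variables $(1-\rho^2)\xi_i\xi_j$ are orthonormal. Bessel's inequality gives $\sum_{i<j}A_{ij}^2\le(1-\rho^2)^{-2}\le4$. The $\eta_i$ are conditionally independent, centered, and bounded by $4$. The Hanson--Wright inequality \cite{rv} therefore gives $\Pr(|Q|>t\mid\bq)\le2e^{-c_0\min(t^2,t)}$, so $\E[e^{|Q|/C}\mid\bq]\le e$.

Apply the entropy inequality $\E[gV]\le\Ent g+\E g\,\ln\E e^V$ conditionally on $\bq$, with $V=|Q|/C$. We obtain
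\[
\E\big[g|Q|\,\big|\,\bq\big]\le C\big(\Ent(g\mid\bq)+\E[g\mid\bq]\big).
\]
By Jensen's inequality, $\E\Ent(g\mid\bq)\le\Ent g$. This proves \eqref{eq:ent}.

\emph{Step 2: the information constraint.} Let $M_\by$ be the law of $Z$ given $\by$, let $\bar M$ be its average, and put $\lambda_z(\by)=\frac{\mathrm dM_\by}{\mathrm d\bar M}(z)$. Then
\begin{equation}
\phi(s)=\int\Phi_{F(\cdot,z),\lambda_z}(s)\,\bar M(\mathrm dz).
\label{eq:mix}
\end{equation}
Let $\psi(t)=t\ln t-t+1\ge0$ and $D_z=\E\psi(\lambda_z)$. The $\bar M$-average of $D_z$ is $I(\by;Z)\le\epsilon$. Fix $z$, set $R=e^{K/2+2}$, and write $\lambda_z=1+g_0+g_1$, where
\[
g_0=(\lambda_z-1)\mathbf 1\{\lambda_z\le R\},\quad g_1=(\lambda_z-1)\mathbf 1\{\lambda_z>R\}.
\]
The term $1$ contributes a constant to $\Phi$. Since $\psi''\ge1/R$ on $(0,R]$, we have $\|g_0\|_2^2\le2RD_z$. By \eqref{eq:l2}, $g_0$ contributes an approximation error of at most $Ce^{-K/4}\sqrt{D_z}$.

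For $t>R$, we have $t\ln t\le2\psi(t)$. Hence $\E[g_1\ln g_1]\le2D_z$, and $\nu=\E g_1$ satisfies $\nu\le2D_z/\ln R\le\min\{D_z,4D_z/K\}$. Using $\ln t\le2\sqrt t$,
\[
\nu\ln\frac1\nu=K\nu+\nu\ln\frac{e^{-K}}\nu\le4D_z+2e^{-K/2}\sqrt{D_z}.
\]
Thus $\Ent g_1+\E g_1\le7D_z+2e^{-K/2}\sqrt{D_z}$. Together with \eqref{eq:ent}, this yields
\[
E_K(\Phi_{F(\cdot,z),\lambda_z};J_0)\le C\big(D_z/K^2+e^{-K/4}\sqrt{D_z}\big).
\]
Since $E_K$ is a seminorm, averaging in \eqref{eq:mix} and applying Jensen's inequality proves the first case.

\emph{Step 3: the DP constraint.} By averaging, $M_\by$ and $\bar M$ satisfy the DP inequality in both directions. Let $\lambda'_z$ be $\lambda_z$ clipped to $[e^{-\edp},e^{\edp}]$. Then $\int|\lambda_z(\by)-\lambda_z'(\by)|\,\bar M(\mathrm dz)\le2\delta$ for each $\by$. Replacing $\lambda_z$ by $\lambda'_z$ thus changes \eqref{eq:mix} by at most $2\delta$. Since $\|\lambda_z'-1\|_2\le e^{\edp}-1$, \eqref{eq:l2} proves the second case. \hfill$\square$

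\section{Proof of Theorem~\ref{thm:train}}\label{app:train}

Take $t_0=1/2$, so that $b=1/4$ and $a=3/4$. We construct two moment-matched laws whose optimal models lie on opposite sides of $1/2$.

Let $M=9K$. The Fej\'er kernel
\[
\mathcal F(\theta)=\frac1M\Big(\frac{\sin(M\theta/2)}{\sin(\theta/2)}\Big)^2
\]
is a nonnegative trigonometric polynomial of degree $M-1$ with mean $1$. For $j=0,\dots,10K-1$, put $\theta_j^\pm=\frac{2\pi j}{10K}\pm\frac1M$. Let $\mu_\pm$ place mass $\mathcal F(\theta_j^\pm)/(10K)$ at $\frac12\sin\theta_j^\pm$.

For $0\le k\le K$, the function $\mathcal F(\theta)\sin^k\theta$ has degree below $10K$. Its average over either grid therefore equals its mean over the circle. Hence $\mu_\pm$ are probability measures with equal moments up to degree $K$. The mass at $j=0$ is at least $0.9\,(2\sin\frac12)^2>4/5$. For $s\sim\mu_\pm$, the variable $V=1/2+s/4$ thus lies in $[3/8,5/8]$ and equals $1/2\pm\kappa$ with probability at least $4/5$, where $\kappa=\frac18\sin(1/M)$.

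Let each entry of $\bv$ independently equal $-1/5$ with probability $1/2$, and have law $\tilde\mu_\pm$ otherwise. Conditioning on the positions of the constant entries shows that Lemma~\ref{lem:tv} applies. Run the scheme on $\X=\bv\bw_\bu^\TT$. The objective depends on $\bw$ only through $\tau=\bw^\TT\bw_\bu\in[-1,1]$. Omitting the constant in the loss, define
\[
L_\pm(\tau)=\tfrac12\,\E\big(\tfrac14-\tau V\big)_++\tfrac12\big(\tfrac14+\tfrac\tau5\big).
\]

Each map $v\mapsto(\frac14-\tau v)_+$ is $1$-Lipschitz. The entries of $\bv$ lie in an interval of length below $1$, so the expected $L^1$ distance between their empirical and true distribution functions is at most $1/(2\sqrt m)$. Replacing $\tilde\mu_\pm$ by the law of $V$ costs at most $b/\sqrt n$. Therefore,
\[
\E\sup_\tau\Big|\frac1m\sum_j\big(\tfrac14-\tau v_j\big)_+-L_\pm(\tau)\Big|\le\alpha .
\]
It follows that $\hat\tau=\hat\bw^\TT\bw_\bu$ satisfies $\E L_\pm(\hat\tau)-\min L_\pm\le3\alpha$.

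For almost every $\tau$ with $|\tau-1/2|\le\kappa/2$, we have $|1/(4\tau)-1/2|<\kappa$ and
\[
2L_\pm'(\tau)=\tfrac15-\E\big[V\mathbf 1\{V<1/(4\tau)\}\big].
\]
Under $\mu_+$, the indicator excludes the large atom, so $2L_+'\ge\frac15-\frac18$. Under $\mu_-$, it includes the atom, so $2L_-'\le\frac15-\frac3{10}$. By convexity, every $\tau\ge1/2$ has excess $L_+$ risk at least $\kappa/60$. Likewise, every $\tau\le1/2$ has excess $L_-$ risk at least $\kappa/60$.

Choose $K=\lfloor c_0/\alpha\rfloor$ so that $\kappa/60\ge9\alpha$. By Markov's inequality, comparing $\hat\tau$ with $1/2$ identifies the sign with error at most $1/3$ under each hypothesis. By \eqref{eq:sim}, this test can be simulated from $\Pi(\bv)$. Lemma~\ref{lem:tv} gives $\Delta_K\ge1/(6m)$, as required. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{fedavg} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.
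\bibitem{cfl} S. Dhakal, S. Prakash, Y. Yona, S. Talwar, and N. Himayat, ``Coded federated learning,'' in \emph{Proc. IEEE Globecom Workshops}, 2019.
\bibitem{codedfedl} S. Prakash \emph{et al.}, ``Coded computing for low-latency federated learning over wireless edge networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~1, 2021.
\bibitem{dpcfl} A. Anand \emph{et al.}, ``Differentially private coded federated linear regression,'' in \emph{Proc. IEEE Data Sci. Learn. Workshop}, 2021.
\bibitem{scfl} Y. Sun, J. Shao, S. Li, Y. Mao, and J. Zhang, ``Stochastic coded federated learning with convergence and privacy guarantees,'' arXiv:2201.10092, 2022.
\bibitem{cuff} P. Cuff and L. Yu, ``Differential privacy as a mutual information constraint,'' in \emph{Proc. ACM CCS}, 2016.
\bibitem{scflj} Y. Sun, J. Shao, Y. Mao, S. Li, and J. Zhang, ``Stochastic coded federated learning: Theoretical analysis and incentive mechanism design,'' arXiv:2211.04132, 2022.
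\bibitem{acfl} C. Li, M. Xiao, and M. Skoglund, ``Adaptive coded federated learning: Privacy preservation and straggler mitigation,'' arXiv:2403.14905, 2024.
\bibitem{indyk} P. Indyk, ``Stable distributions, pseudorandom generators, embeddings, and data stream computation,'' \emph{J. ACM}, vol.~53, no.~3, 2006.
\bibitem{blocki} J. Blocki, A. Blum, A. Datta, and O. Sheffet, ``The Johnson--Lindenstrauss transform itself preserves differential privacy,'' in \emph{Proc. IEEE FOCS}, 2012.
\bibitem{show} M. Showkatbakhsh, C. Karakus, and S. Diggavi, ``Privacy-utility trade-off of linear regression under random projections and additive noise,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{lev1} O. Lev \emph{et al.}, ``The Gaussian mixing mechanism: R\'enyi differential privacy via Gaussian sketches,'' arXiv:2505.24603, 2025.
\bibitem{lev2} O. Lev, M. Shenfeld, V. Srinivasan, K. Ligett, and A. C. Wilson, ``Near-optimal private linear regression via iterative Hessian mixing,'' arXiv:2601.07545, 2026.
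\bibitem{dpmix} K. Lee, H. Kim, K. Lee, C. Suh, and K. Ramchandran, ``Synthesizing differentially private datasets using random mixing,'' in \emph{Proc. IEEE ISIT}, 2019.
\bibitem{neuromix} D. Li, Y. Cao, and Y. Yao, ``NeuroMixGDP: A neural collapse-inspired random mixup for private data release,'' arXiv:2202.06467, 2022.
\bibitem{carlini} N. Carlini \emph{et al.}, ``Is private learning possible with instance encoding?'' arXiv:2011.05315, 2020.
\bibitem{das} S. Das and A. Dasgupta, ``Private sparse sketches for linear regression,'' arXiv:2511.07365, 2025.
\bibitem{dagan} Y. Dagan and V. Feldman, ``Interaction is necessary for distributed learning with privacy or communication constraints,'' in \emph{Proc. ACM STOC}, 2020.
\bibitem{dnv} C. Dwork, M. Naor, and S. Vadhan, ``The privacy of the analyst and the power of the state,'' in \emph{Proc. IEEE FOCS}, 2012.
\bibitem{talagrand} M. Talagrand, ``How much are increasing sets positively correlated?'' \emph{Combinatorica}, vol.~16, no.~2, 1996.
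\bibitem{hadar} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. ACM STOC}, 2019.
\bibitem{stefanski} L. A. Stefanski, ``Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models,'' \emph{Commun. Statist. Theory Methods}, vol.~18, no.~12, 1989.
\bibitem{weier} J. Dufraiche, P. Mangold, M. Perrot, and M. Tommasi, ``Learning with locally private examples by inverse Weierstrass private stochastic gradient descent,'' arXiv:2602.16436, 2026.
\bibitem{giles} M. B. Giles, ``Multilevel Monte Carlo path simulation,'' \emph{Oper. Res.}, vol.~56, no.~3, 2008.
\bibitem{devore} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}. Springer, 1993.
\bibitem{leviatan} D. Leviatan, ``Pointwise estimates for convex polynomial approximation,'' \emph{Proc. Amer. Math. Soc.}, vol.~98, no.~3, 1986.
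\bibitem{wuyang} Y. Wu and P. Yang, ``Polynomial methods in statistical inference: Theory and practice,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~17, no.~4, 2020.
\bibitem{dworkroth} C. Dwork and A. Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, no.~3--4, 2014.
\bibitem{bubeck} S. Bubeck, ``Convex optimization: Algorithms and complexity,'' \emph{Found. Trends Mach. Learn.}, vol.~8, no.~3--4, 2015.
\bibitem{blr} A. Blum, K. Ligett, and A. Roth, ``A learning theory approach to noninteractive database privacy,'' \emph{J. ACM}, vol.~60, no.~2, 2013.
\bibitem{rv} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.
\end{thebibliography}

\end{document}
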